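\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Online Caching against Reactive Clients:\\
Tight Regret Bounds and a Policy with Logarithmic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret caching policies are meant to work under arbitrary traffic. For policies that store whole items and fetch them sparingly, however, the known guarantees assume that the requests are fixed in advance. Real clients can tell a hit from a miss by its latency, and they react to it. We determine the minimax regret against such clients. For a cache of $C$ items, a catalog of at least $2C$ items, $T\ge 2C$ requests, and a price $\kappa$ per prefetched item, it is
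\[
\Theta\Big(\sqrt{CT}+T\min\big\{\kappa,\ \sqrt{\kappa/C},\ 1/\sqrt C\big\}\Big).
\]
Thus no policy has sublinear regret unless prefetching is free.

We also show that $\Theta(\sqrt C)$ spare slots are necessary and sufficient to remove the linear term, however long the trace is. We give a gradient-based policy that never prefetches, never stores more than $C+O(\sqrt C)$ items, and takes logarithmic expected amortized time per request. It has regret $O(\sqrt{CT})$ against every reactive client, in expectation and with high probability.
\end{abstract}

\section{Introduction}

A caching policy has \emph{no regret} if, on every trace, its hit ratio is asymptotically at least that of the best static allocation in hindsight. For a cache of $C$ items and a trace of $T$ requests, the optimal regret is of order $\sqrt{CT}$ \cite{paschos,bhatta}. Carra and Neglia \cite{cn} made this guarantee usable at scale. Their policy OGB follows online gradient ascent in $O(\log N)$ amortized time per request, where $N$ is the catalog size. It converts the fractional state into a set of whole items by attaching a permanent random number to each item. As a result it fetches very little, and its occupancy equals $C$ on average.

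The attraction of such policies is that they need no traffic model. Yet the traffic that reaches a cache often depends on the cache. A video player, for example, chooses the bitrate of the next segment from the download time of the previous ones, and so from whether they were hits \cite{lee}. A hostile client can use the same signal deliberately. We call a client \emph{reactive} if its requests may depend on its past hits and misses.

\head{Limitation of the prior work.}
The guarantees for OGB, and for the perturbed-leader policies that rarely change their content \cite{mukho,nfpl}, assume that the requests are independent of the policy's random choices. The assumption matters: we show that a reactive client forces OGB to have regret about $T/16$. A policy can protect itself by drawing its whole content afresh after every request, but it may then download $\Theta(C)$ items to serve one. To our knowledge, it was not known what a cache with bounded storage and reasonable traffic to the origin can guarantee against reactive clients.

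The question is related to a tension noted in \cite{cn} between exact occupancy, few replacements and low complexity. We show that against reactive clients the first two are already incompatible with sublinear regret, whatever the computing power.

\head{Contributions.}
A \emph{prefetch} is the insertion of an item other than the one just requested.
\begin{itemize}[leftmargin=*]
\item We give a policy, R-OGB, with regret $O(\sqrt{CT})$ against all reactive clients. It never prefetches, never stores more than $C+O(\sqrt C)$ items, and keeps the $O(\log N)$ complexity of OGB (Theorem~\ref{thm:policy}). Its sampling step applies to any fractional policy that raises only the requested item (Theorem~\ref{thm:round}).
\item We show that the number of spare slots is optimal up to a constant factor. With at most $\sqrt C/480$ of them, one simple client forces linear regret on every policy that makes $o(T)$ prefetches (Theorem~\ref{thm:lower}).
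\item For a cache without spare slots, we determine the minimax regret up to absolute constants, for every price of a prefetch (Theorem~\ref{thm:minimax}). If a prefetch costs as much as a miss, the unavoidable loss per request is $\Theta(1/\sqrt C)$, and R-OGB attains it.
\end{itemize}

\head{Roadmap.}
Section~\ref{sec:background} defines the model and gives the attack on OGB. Section~\ref{sec:overview} states the results. Sections~\ref{sec:prob} and~\ref{sec:sample} describe the two steps of R-OGB, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and open questions. The appendices contain the remaining proofs.

\section{Background and motivation}\label{sec:background}

\subsection{Caching with reactive clients}

The catalog consists of $N$ items of equal size. At time $t=1,\dots,T$ the cache holds a set $S_t$ and receives a request for item $i_t$. The request is a hit if $h_t=\bm 1\{i_t\in S_t\}$ equals $1$. The policy then chooses $S_{t+1}$, using private randomness. It has \emph{capacity} $K$ if $|S_t|\le K$ always. The numbers of hits and prefetches are
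\[
H=\sum_{t=1}^T h_t,\qquad P=|S_1|+\sum_{t=1}^{T-1}\big|S_{t+1}\setminus(S_t\cup\{i_t\})\big|.
\]
Storing the requested item needs no additional download, so the origin sends $T-H+P$ items. Policies such as LRU and FIFO have $P=0$.

A \emph{reactive client} chooses $i_t$ as a function of $(i_\tau,h_\tau)_{\tau<t}$ and of its own randomness. It knows the policy and has unlimited computing power, but it observes nothing else. It may represent a whole population of users. In proofs of upper bounds we fix its randomness, so that it is deterministic.

The benchmark is the best static allocation for the trace that was actually observed:
\[
\OPT_C=\max_{|X|\le C}\ |\{t: i_t\in X\}|.
\]
The \emph{regret} against a given client is $R=\E[\OPT_C-H]$. If a prefetch costs $\kappa\in[0,\infty]$ times as much as a miss, the minimax regret is
\[
R_T^*(\kappa)=\inf_{\text{policies of capacity }C}\ \ \sup_{\text{reactive clients}}\ \E[\OPT_C-H+\kappa P].
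\]
The value $\kappa=1$ measures traffic from the origin, and $\kappa=\infty$ forbids prefetching. All asymptotic notation hides absolute constants only.

OGB keeps a vector $\f_t\in[0,1]^N$ with sum $C$, initially uniform. After a request it adds $\eta=\sqrt{C(1-C/N)/T}$ to the requested coordinate and takes the Euclidean projection onto the set of such vectors. On every trace,
\begin{equation}\label{eq:ogb}
\sum_t f_{t,i_t}\ge \OPT_C-\sqrt{CT};
\end{equation}
see \cite{zinkevich} and \cite[Appendix~A]{cn}. OGB draws independent uniform numbers $p_i\in(0,1)$ once, and stores item $i$ whenever $p_i\le f_{t,i}$. For a fixed trace this gives $\E h_t=f_{t,i_t}$.

\subsection{Motivation}

\head{A reactive trace.}
Inequality~\eqref{eq:ogb} is deterministic and remains true for reactive clients. The sampling step is what fails.

\begin{proposition}
Let $N=2C\le T$. Some reactive client forces OGB to have regret at least $T/16-O(\sqrt{CT})$.
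\end{proposition}

\begin{proof}
We may assume $\eta\le1/16$, since otherwise $T=O(\sqrt{CT})$. Split the catalog into pairs $(a,b)$ and time into rounds of $N$ requests. In the first round, request every item once, and flag the pairs in which both items hit. In each of the next $\lfloor1/(4\eta)\rfloor$ rounds, do the same, except that in a flagged pair the request for $b$ is replaced by a second request for $a$. In all later rounds, request every item once.

The coordinates stay in $[1/8,7/8]$, so each request adds $\eta$ to one of them and subtracts $\eta/N$ from all. Within a round a coordinate moves by at most $2\eta$. In the later rounds, therefore, an item can hit only if its random number is at most $1/2+2\eta$. For flagged items this follows from the first round. Moreover, if $p_a\le1/2-2\eta$ and $1/4+3\eta<p_b\le1/2-2\eta$, the pair is flagged and $b$ misses in all later rounds. This event has probability $1/8-O(\eta)$. The expected hit ratio in the later rounds is thus at most $7/16+O(\eta)$. The earlier rounds and an incomplete last round contain $O(C/\eta)=O(\sqrt{CT})$ requests, and $\OPT_C\ge T/2$.
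\end{proof}

\head{Open issues.}
A first repair is to redraw $p_i$ after each request for $i$. A hit or a miss then concerns only a number that is about to be discarded. Given the client's observations, the items are stored independently with the right probabilities. However, the occupancy can then be as large as $N$. A union bound avoids overflow with $O(\sqrt{C\log T}+\log T)$ spare slots, but this gives no long-run guarantee for a cache of fixed size.

Such a cache must intervene when it is full. Each intervention depends on all the hidden numbers and leaks information about them. The client can accumulate this information and use it to cause further interventions. Our main task is to control this loop.

\section{Solution overview}\label{sec:overview}

R-OGB has the two-step structure of OGB, shown in Algorithm~\ref{alg:scheme}. Its parameters are
\begin{equation}\label{eq:par}
D=(\sqrt C+3)^2,\qquad \eta=\min\Big\{1,\sqrt{\tfrac{D}{5T}}\Big\},\qquad s=8\sqrt D,\qquad \lambda=\frac{4}{\sqrt D}.
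\end{equation}

\begin{algorithm}[h]
\caption{R-OGB scheme}\label{alg:scheme}
$\f_1\leftarrow\bm 0$;\quad $S\leftarrow\emptyset$;\quad $y\leftarrow0$;\quad $m\leftarrow s$\;
\For{$t=1,\dots,T$}{
serve $i_t$ and record $h_t$\;
$\f_{t+1}\leftarrow\textsc{UpdateProbabilities}(\f_t,i_t)$ \tcp*{Section~\ref{sec:prob}}
$(S,y,m)\leftarrow\textsc{UpdateSample}(\f_{t+1},i_t,h_t)$ \tcp*{Section~\ref{sec:sample}}
}
\end{algorithm}

The first step runs gradient ascent with the slightly enlarged capacity $D$. The second step rounds its state. The rounding may lose a number of hits that is linear in $T$. We show that the extra $D-C$ units of fractional capacity earn back that linear part on every trace.

\begin{theorem}\label{thm:policy}
R-OGB never prefetches, has capacity $C+30\sqrt C+82$, and takes $O(\log N)$ expected amortized time per request. Against every reactive client,
\[
\E[\OPT_C-H]\le\sqrt{5DT}+3\sqrt D=O(\sqrt{CT}).
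\]
For every $\beta\in(0,1)$, with probability at least $1-\beta$ we have
$\OPT_C-H\le\sqrt{5DT}+8\sqrt D\ln(2/\beta)$.
\end{theorem}

Running times count operations on real numbers and random draws at unit cost. The next theorem shows that the spare slots are needed.

\begin{theorem}\label{thm:lower}
Let $N\ge2C$ and $T\ge2C$. For each integer $n\in[1,C]$ there is a reactive client such that, for every integer $\sigma\ge0$, every policy of capacity $C+\sigma$ satisfies
\[
R+\frac{2n}{C}\,\E P\ \ge\ \frac{T\,(\sqrt n-240\sigma)}{160\,C}.
\]
In particular, for $n=C$ and $\sigma\le\sqrt C/480$, we have $R+2\,\E P\ge T/(320\sqrt C)$.
\end{theorem}

Without spare slots we obtain the following characterization.

\begin{theorem}\label{thm:minimax}
For all $C\ge1$, $N\ge2C$, $T\ge2C$ and $\kappa\in[0,\infty]$,
\[
R^*_T(\kappa)=\Theta\big(\sqrt{CT}+T\,\varepsilon(\kappa)\big),\qquad
\varepsilon(\kappa)=\begin{cases}
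\kappa&\text{if }\kappa\le1/C,\\
\sqrt{\kappa/C}&\text{if }1/C\le\kappa\le1,\\
1/\sqrt C&\text{if }\kappa\ge1.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:policy} is proved in Appendix~\ref{app:policy}. The upper bounds of Theorem~\ref{thm:minimax} are proved in Appendix~\ref{app:minimax}. For $\kappa$ bounded away from zero they are attained by R-OGB. For small $\kappa$ we use other policies, which we do not claim to be computationally efficient.

\section{Updating the Probabilities}\label{sec:prob}

\subsection{The update}

Let $\bm z$ be $\f_t$ with coordinate $i_t$ replaced by $\min\{1,f_{t,i_t}+\eta\}$. Set
\begin{equation}\label{eq:update}
f_{t+1,j}=(z_j-\rho_t)_+,\qquad \rho_t=\min\Big\{\rho\ge0:\ \sum_j(z_j-\rho)_+\le D\Big\}.
\end{equation}
Apart from the empty initial state, this is the update of OGB with the clipping at $1$ done before the subtraction.

We implement it with the lazy technique of \cite{cn}. We store the total mass, the running sum $\bar\rho$ of the $\rho_t$, and an ordered tree of the values $\tilde f_j=f_j+\bar\rho$ for the positive coordinates. To find $\rho_t$ we delete the smallest entries for as long as they fall to zero. A request inserts at most one entry, so the amortized time is $O(\log N)$.

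\subsection{The value of spare capacity}

Write $\phi_t=f_{t,i_t}$ and $q_t=f_{t+1,i_t}$ for the probability of the requested item before and after the update. Define
\[
G=\sum_t\phi_t,\qquad U=\sum_t(q_t-\phi_t),\qquad V=\sum_t\phi_t(1-\phi_t).
\]
These are the fractional hits, the total increase, and the total variance. Since $\rho_t\le z_{i_t}-\phi_t$, we have $0\le q_t-\phi_t\le\eta$, and so $U\le\eta T$.

The rounding will lose $O(U+V/\sqrt D)$ hits. The following lemma supplies a negative term of the same order in $V$.

\begin{lemma}\label{lem:frac}
On every trace,
\[
\OPT_C-G\le\frac{D}{2\eta}+\frac{\eta T}{2}-\frac{D-C}{D+1}\,V.
\]
\end{lemma}

\begin{proof}
Let $\bm u$ be the indicator vector of an optimal set. Clipping is a projection onto a box that contains $\bm u$, so
\[
\tfrac12\|\bm z-\bm u\|^2\le\tfrac12\|\f_t-\bm u\|^2-\eta(u_{i_t}-\phi_t)+\eta^2/2.
\]
For $0\le\rho<\rho_t$, the vector $\bm z(\rho)=(\bm z-\rho)_+$ has sum between $D$ and $D+1$. Hence, for almost every such $\rho$,
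\[
\frac{d}{d\rho}\tfrac12\|\bm z(\rho)-\bm u\|^2=-\sum_{j:z_j>\rho}(z_j(\rho)-u_j)\le-(D-C),
\qquad
\frac{d}{d\rho}\tfrac12\|\bm z(\rho)\|^2\ge-(D+1).
\]
Put $\Lambda=\sum_t\rho_t/\eta$. Integrating the first inequality and summing over $t$ gives
\begin{equation}\label{eq:aging}
\OPT_C-G\le\frac{C}{2\eta}+\frac{\eta T}{2}-(D-C)\Lambda.
\end{equation}
Next, $\tfrac12\|\bm z\|^2-\tfrac12\|\f_t\|^2\ge\phi_t\min\{\eta,1-\phi_t\}\ge\eta\phi_t(1-\phi_t)$. With the second inequality and $\|\f_{T+1}\|^2\le D$, this gives $V\le D/(2\eta)+(D+1)\Lambda$. Substitute the resulting lower bound on $\Lambda$ into~\eqref{eq:aging}.
\end{proof}

\section{Updating the Sample}\label{sec:sample}

\head{Problem definition.}
Call a deterministic fractional policy \emph{$D$-admissible} if $\f_1=\bm0$, every $\f_t$ lies in $[0,1]^N$ and has sum at most $D$, and an update neither lowers the requested coordinate nor raises any other. The policy~\eqref{eq:update} is $D$-admissible. We want to follow any such policy with whole items, without prefetching, in $D+O(\sqrt D)$ slots.

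\subsection{Limiting the leak: Main idea}

After request $t$ we decide afresh whether to store $i_t$. Let $a_t\in\{0,1\}$ be the decision, which ideally has mean $q_t$. The occupancy grows by at most
\[
a_t-h_t=(q_t-h_t)+(a_t-q_t).
\]
We control the two terms separately.

The client already knows the first term, so acting on it leaks nothing. We accumulate it in a counter $y$, and end the current \emph{phase} when $y$ reaches $s$. Only then do we inspect the occupancy. While it is too high, we evict a small random fraction of the items. Each inspection reveals at most one bit.

The second term is secret. We subtract it from a \emph{margin} $m$, which starts each phase at $s$, and we bias the decisions just enough to keep $m$ positive. The bias is the classical Doob transform of a random walk conditioned to stay positive (see \cite{bertoin}). Its likelihood ratio telescopes over a phase, so the biased decisions remain close to independent ones.

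\subsection{Limiting the leak: The algorithm}

\begin{algorithm}[h]
\caption{\textsc{UpdateSample}}\label{alg:sample}
$q_t\leftarrow f_{t+1,i_t}$\;
draw $a_t\in\{0,1\}$ with mean $q_t\,(m+q_t-1)_+/m$\;\label{l:coin}
\eIf{$a_t=1$}{keep or insert $i_t$, with a new number $p_{i_t}$ uniform in $(0,q_t)$\;}{evict $i_t$ if it is in $S$\;}
evict every $j\in S$ with $p_j>f_{t+1,j}$\;\label{l:expire}
$m\leftarrow m+q_t-a_t$;\quad $y\leftarrow y+q_t-h_t$\;
\If{$y\ge s$}{
\While{$|S|>D+s$\label{l:test}}{evict each item independently with probability $1-e^{-\lambda}$ \tcp*{one thinning}}
$y\leftarrow0$;\quad $m\leftarrow s$ \tcp*{a new phase starts}
}
\end{algorithm}

\head{Capacity.}
The margin stays positive, because $a_t=1$ is possible only if $m+q_t-1>0$. A phase starts with at most $D+s$ items. During the phase the occupancy grows by at most $\sum(a_t-h_t)=y+s-m<2s+1$. Therefore $|S|<D+3s+1$ always. With~\eqref{eq:par}, this bound equals $C+30\sqrt C+82$. Only requested items are inserted.

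\head{Hits.}
Let $M$ be the total number of thinnings, and let
\[
L=\max_{0\le t\le T}\sum_{\tau\le t}(\phi_\tau-h_\tau)\ \ge\ \max\{0,G-H\}
\]
be the largest lag behind the fractional policy.

\begin{theorem}\label{thm:round}
Let $D\ge16$, $s=8\sqrt D$ and $\lambda=4/\sqrt D$. For every $D$-admissible policy and every reactive client, Algorithm~\ref{alg:sample} satisfies
\[
\E\exp\Big(\frac{L-2U-20V/s}{s}+M\Big)\le\sqrt2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:policy}. Its key point is that, for independent decisions, the overloads that trigger $M$ thinnings are exponentially unlikely in $M$. The rate is large enough to pay for the bits that the thinnings reveal and for the hits that they destroy.

\head{Complexity.}
As in \cite{cn}, line~\ref{l:expire} uses an ordered tree with keys $\tilde f_j-p_j$. A key changes only when its item is requested, and the item leaves when $\bar\rho$ exceeds it. We also keep the cached items in an array, so that a thinning can find its victims by geometric jumps. There are at most $T$ insertions, hence at most $T$ evictions, and the total time is $O(T\log N+M)$. Theorem~\ref{thm:round} and Jensen's inequality give $\E M\le1+\E[2U/s+20V/s^2]=O(T)$.

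\section{Lower bounds}\label{sec:lower}

All clients in this section use only the items $1,\dots,2C$, so $\OPT_C\ge T/2$. The \emph{surplus} of a group of requests is its number of hits minus half its length. The regret is at least minus the expected surplus of the whole trace. We use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}.
\end{equation}

\subsection{A client that stays longer when served well}

In a \emph{session}, the client draws a uniformly random ordering of the $2C$ items and requests the first $n$. If more than half of these requests hit, it also requests the next $n$. The client runs $\lfloor T/(2n)\rfloor$ sessions and fills the remaining time with independent uniform requests. It does not need to know the policy. The argument is optional stopping for sampling without replacement, as in Shepp's urn problem \cite{shepp}.

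\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the state at the start of a session. Choose a set $S^\circ$ of exactly $C$ of the $2C$ items that contains all but at most $\sigma$ of those that are cached. Let $n/2+\xi$ and $n/2+\xi'$ be the numbers of items of $S^\circ$ in the first and second blocks of $n$ positions. Let $b_1$ and $b_2$ count the hits outside $S^\circ$ in the two blocks, with $b_2=0$ if the second block is skipped.

The requests of a session are distinct. A hit outside $S^\circ$ is therefore on one of the at most $\sigma$ extra items, or on an item prefetched during the session. After $j\le2n$ requests of the session, an item not yet requested lies in the first $2n$ positions with conditional probability $(2n-j)/(2C-j)\le n/C$. If the session has $P'$ prefetches, then
\[
\E[b_1+b_2]\le(n/C)(\sigma+\E P').
\]

Let $x\le\xi+b_1$ be the surplus of the first block. Given everything that happens in that block, $\xi'$ has mean $-r\xi$, where $r=n/(2C-n)\in[n/(2C),1]$. The function $\psi(x)=x-rx_+$ is nondecreasing and $1$-Lipschitz. The expected surplus of the session is thus at most
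\[
\E\big[x-r\xi\bm1\{x>0\}+b_2\big]\le\E[\psi(x)+b_1+b_2]\le\E\psi(\xi)+2\,\E[b_1+b_2].
\]
The variable $\xi$ is a centered hypergeometric variable with variance $\frac n4\cdot\frac{2C-n}{2C-1}\ge n/8$. Its fourth moment is at most that of the corresponding binomial variable \cite[Theorem~4]{hoeffding}, and so at most $3n^2/16$. By~\eqref{eq:holder}, $\E\xi_+=\E|\xi|/2\ge\sqrt n/20$. Since $\E\psi(\xi)=-r\,\E\xi_+$, the session has expected surplus at most
\[
-\frac{n\sqrt n}{40C}+\frac{2n}{C}(\sigma+\E P').
\]
The number of sessions is between $T/(4n)$ and $T/(2n)$. Each remaining request has expected surplus at most $\sigma/(2C)$. The total is at most
$-T\sqrt n/(160C)+3T\sigma/(2C)+(2n/C)\E P$, as claimed.
\end{proof}

\subsection{The lower bound of Theorem~\ref{thm:minimax}}

It suffices to prove the two terms separately.

\head{The term $\sqrt{CT}$.}
This term is known \cite{paschos,bhatta}. We recall the argument to obtain a constant valid for all $T\ge2C$. Under independent uniform requests, $\E H\le T/2$. Split the items into $C$ pairs, and let $\xi$ be the difference of the request counts in a pair. Then $\E\xi^2=T/C$ and $\E\xi^4\le4(T/C)^2$. Storing the better item of each pair gives $\E\,\OPT_C\ge T/2+C\,\E|\xi|/2\ge T/2+\sqrt{CT}/4$.

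\head{The linear term for $\kappa\ge2/C$.}
Apply Theorem~\ref{thm:lower} with $\sigma=0$ and $n=\min\{C,\lfloor\kappa C/2\rfloor\}$. Then $2n/C\le\kappa$ and $n\ge C\min\{1,\kappa\}/4$. Hence $R+\kappa\,\E P\ge T\varepsilon(\kappa)/320$.

\head{The linear term for $\kappa<2/C$.}
Let $\kappa'=\min\{\kappa,1/(2C-1)\}\ge\kappa/4$. The client issues uniform requests in pairs, with one exception. If the first request of a pair hits, then with probability $\kappa'(2C-1)$ the second is uniform over the \emph{other} $2C-1$ items. In that case, if $P'$ items are prefetched between the two requests, the second hits with probability at most
\[
\frac{C-1+P'}{2C-1}=\frac12+\frac{P'-1/2}{2C-1}.
\]
Let $\pi\le1/2$ be the probability that the first request hits. The pair has expected surplus at most $\pi-\frac12+\kappa'(\E P'-\pi/2)\le\kappa'(\E P'-1/4)$. Summing over the pairs gives $R+\kappa\,\E P\ge\kappa'\lfloor T/2\rfloor/4=\Omega(\kappa T)$, and $\kappa\ge\varepsilon(\kappa)$. \qed

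\section{Related work}\label{sec:related}

Regret analysis of fractional caching goes back to Paschos et al.\ \cite{paschos}. Randomized policies for whole items were developed in \cite{bhatta,mukho,sisalem}, with update costs considered in the last two. Later work reduced the time per request \cite{cn,nfpl} and the memory \cite{zhang}. In these papers, the guarantees that combine low regret with few updates concern requests that are independent of the policy's randomness. Theorem~\ref{thm:lower} shows that, for a cache of capacity $C$, such guarantees cannot extend to reactive clients. The closest work is \cite{cn}, from which we take the two-step design and both lazy data structures.

Fixed-size samples with exact inclusion probabilities can now be coordinated so that the expected change in the sample is at most a constant times the change in the probabilities \cite{anari,cesari}. Those guarantees also require inputs that are independent of the random seed.

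Adaptive adversaries are classical in competitive analysis \cite{bendavid}, and have been studied in online learning with limited switching \cite{altschuler}. There the adversary sees the algorithm's past actions in full. With a large enough catalog, such an adversary can make a cache that does not prefetch miss on every request. A reactive client sees only one bit per request. Our benchmark is the usual one on the realized trace. It differs from policy regret \cite{arora}, which asks how the client would have reacted to a different policy.

Paying a factor of two for each bit revealed to an adversary is a standard device in adaptive data analysis \cite{dwork} and in robust streaming \cite{beneliezer}. In our setting the number of revealed bits depends on how well the adversary is doing, so it has to be bounded together with the loss.

\section{Conclusions and perspectives}\label{sec:conclusion}

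When clients react to hits and misses, a cache of capacity $C$ that pays for its downloads cannot have sublinear regret. Its optimal loss is of order $1/\sqrt C$ per request. Order $\sqrt C$ spare slots remove this loss for every horizon, and a policy with logarithmic complexity achieves this.

Our results are theoretical, and we have not evaluated R-OGB on real traces. The constants in the upper and lower bounds on spare capacity are far apart, and the exact threshold is open. So is an efficient optimal policy for cheap prefetches. Finally, R-OGB may write to the cache on a constant fraction of its misses, as LRU does and OGB does not. Pricing these writes as well would be relevant to flash storage.

\appendix

\section{Proofs of Theorems~\ref{thm:round} and~\ref{thm:policy}}\label{app:policy}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Note that $s\ge32$ and $\lambda\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, a Bernoulli variable $a$ of mean $q$ satisfies
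\begin{equation}\label{eq:mgf}
\E e^{\theta(q-a)}\le e^{\theta^2q(1-q)}\qquad(0\le\theta\le1).
\end{equation}

\head{Step 1: a reference process.}
Fix a deterministic client, and let $\PP$ be the law of the run. Let $\QQ$ be the law of the run against the same client after two changes to Algorithm~\ref{alg:sample}: in line~\ref{l:coin}, $a_t$ has mean $q_t$; and every test in line~\ref{l:test} is answered by an independent fair coin. Both runs are almost surely finite. Let $J$ be the number of completed phases, and let $A=\sum_t(q_t-a_t)$. We claim that
\begin{equation}\label{eq:lr}
\frac{d\PP}{d\QQ}\le\exp(J+M+A/s).
\end{equation}

There are $J+M$ tests, and each contributes a factor $0$ or $2$ to the likelihood ratio. Consider a decision $a_t$ taken with margin $m$. If $m+q_t\ge1$, its two probabilities under $\PP$ are $q_t(m+q_t-1)/m$ and $(1-q_t)(m+q_t)/m$. It then contributes exactly $(m+q_t-a_t)/m$. If $m+q_t<1$, then $a_t=0$ under $\PP$, and it contributes $1/(1-q_t)\le(m+q_t)/m$. In both cases the factor is at most the new margin divided by the old one. The product over a phase, complete or not, is therefore at most
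\[
1+\frac1s\sum_{t\text{ in the phase}}(q_t-a_t)\le\exp\Big(\frac1s\sum_{t\text{ in the phase}}(q_t-a_t)\Big).
\]
All other random choices have the same conditional law in the two processes. This proves~\eqref{eq:lr}.

Every completed phase has $\sum(q_t-h_t)\ge s$. Summing over these phases gives
\begin{equation}\label{eq:J}
J\le(L+U)/s.
\end{equation}

\head{Step 2: tickets.}
We can generate $\QQ$ as follows. Each request opens a \emph{ticket} $(p,\zeta)$ for its item. Here $p$ is uniform in $(0,1)$, and $\zeta$ is a positive integer with $\QQ(\zeta\ge k)=e^{-\lambda(k-1)}$. All these variables and the fair coins are independent. The ticket closes at the next request for the item, or at the end of the run. While it is open, the item is cached exactly when $p$ is at most its current probability and fewer than $\zeta$ thinnings have occurred since the opening. This describes the same process, because the probability of an item does not increase between its requests.

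Reveal the fair coins as they are used, and reveal each ticket when it closes. Reveal the tickets that remain at the end one at a time. Under $\QQ$, the hit $h_t$ depends only on the ticket that closes at time $t$ and on data revealed before. Consequently the requests, the vectors $\f_t$, the phases and the times of the thinnings are all determined by revealed data. So is the choice of the next ticket to reveal. It follows that, conditionally on all that was revealed before, each ticket has its original law when it closes.

Suppose that a ticket is open during $K$ thinnings, at which its item has probabilities $\psi_1\ge\dots\ge\psi_K$. These numbers are known before the ticket is revealed. At any thinning the open tickets belong to distinct items, so
\begin{equation}\label{eq:mass}
\sum_{\text{tickets}}\ \sum_{k}\psi_k\le DM.
\end{equation}

\head{Step 3: three exponential bounds under $\QQ$.}

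\emph{Decisions.} By~\eqref{eq:mgf}, applied in the natural filtration of the run,
\[
Z_1=\exp\Big(\frac{4A}{s}-\frac{16}{s^2}\sum_tq_t(1-q_t)\Big)
\]
has $\E_\QQ Z_1\le1$. The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$, so
\begin{equation}\label{eq:Z1}
Z_1^{1/4}\ge\exp\big(A/s-4(V+U)/s^2\big).
\end{equation}

\emph{Occupancy.} For a ticket as above, let $Y$ count the thinnings, among its $K$, at whose start the item is cached. For $1\le k\le K$, the event $Y\ge k$ is the event $\{p\le\psi_k,\ \zeta\ge k\}$. Conditionally on the data revealed earlier,
\[
\E_\QQ e^{\lambda Y}=1+\sum_{k=1}^K\big(e^{\lambda k}-e^{\lambda(k-1)}\big)\psi_ke^{-\lambda(k-1)}
\le\exp\Big((e^\lambda-1)\sum_k\psi_k\Big).
\]
Let $X_j$ be the occupancy at the start of the $j$th thinning, so that $\sum_jX_j=\sum_{\text{tickets}}Y$. Multiply the bounds in the order of revelation and use~\eqref{eq:mass}. This shows that
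\[
Z_2=\exp\Big(\lambda\sum_{j=1}^MX_j-(e^\lambda-1)DM\Big)
\]
has $\E_\QQ Z_2\le1$. Under $\PP$, every $X_j$ exceeds $D+s$. Also $\lambda(D+s)-(e^\lambda-1)D\ge\lambda s-\lambda^2D=16$. Therefore
\begin{equation}\label{eq:Z2}
Z_2^{1/4}\ge e^{4M}\qquad\PP\text{-almost surely}.
\end{equation}

\emph{Hits.} Let $K_t$ be the number of thinnings since the previous request for $i_t$. For a first request, $\phi_t=h_t=0$ and we put $K_t=0$. By Step~2, the conditional hit probability under $\QQ$ is $\gamma_t=\phi_te^{-\lambda K_t}$. Every $\psi_k$ of the closing ticket is at least $\phi_t$, so~\eqref{eq:mass} gives
\begin{equation}\label{eq:thin}
\sum_t(\phi_t-\gamma_t)\le\lambda\sum_tK_t\phi_t\le\lambda DM=sM/2.
\end{equation}
Let $\theta=8/s$ and
\[
Z_3=\max_{0\le t\le T}\ \exp\Big(\sum_{\tau\le t}\big[\theta(\gamma_\tau-h_\tau)-\theta^2\gamma_\tau(1-\gamma_\tau)\big]\Big).
\]
By~\eqref{eq:mgf}, this is the maximum of a nonnegative supermartingale that starts at $1$. Ville's inequality gives $\QQ(Z_3\ge x)\le1/x$, and hence $\E_\QQ Z_3^{1/2}\le2$. By~\eqref{eq:thin} and the Lipschitz bound, $\ln Z_3\ge\theta L-\theta^2V-(\theta+\theta^2)sM/2$. Since $\theta\le1$,
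\begin{equation}\label{eq:Z3}
Z_3^{1/4}\ge\exp\big(2L/s-16V/s^2-2M\big).
\end{equation}

\head{Step 4: return to the real process.}
The variable $Z=(Z_1Z_2Z_3)^{1/4}$ is a function of the run. H\"older's inequality with exponents $4,4,2$ gives $\E_\QQ Z\le\sqrt2$. By~\eqref{eq:lr},
\[
\E_\PP\big[Z\,e^{-J-M-A/s}\big]\le\sqrt2.
\]
By \eqref{eq:J}, \eqref{eq:Z1}, \eqref{eq:Z2} and~\eqref{eq:Z3}, the logarithm of the integrand is $\PP$-almost surely at least
\[
\frac Ls+M-\frac{20V}{s^2}-\frac Us-\frac{4U}{s^2}\ \ge\ \frac{L-2U-20V/s}{s}+M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Capacity, complexity and the absence of prefetches were established in Section~\ref{sec:sample}. If $T<D/5$, the regret bounds follow from $T\le\sqrt{5DT}$. So assume $\eta=\sqrt{D/(5T)}$.

We have $D\ge16$ and $D-C=6\sqrt C+9\ge3\sqrt D$. Hence $(D-C)/(D+1)\ge2.5/\sqrt D=20/s$. Put $\Xi=L-2U-20V/s$. Lemma~\ref{lem:frac}, together with $G-H\le L$ and $U\le\eta T$, gives
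\[
\OPT_C-H\le\frac{D}{2\eta}+\frac{5\eta T}{2}+\Xi=\sqrt{5DT}+\Xi.
\]
Theorem~\ref{thm:round} gives $\E e^{\Xi/s}\le\sqrt2$. By Jensen's inequality, $\E\,\Xi\le s\ln\sqrt2\le3\sqrt D$. By Markov's inequality, $\Xi\le s\ln(2/\beta)$ with probability at least $1-\beta$.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm:minimax}}\label{app:minimax}

For an integer $C'\le C$, keeping the $C'$ most requested items of an optimal set gives
\begin{equation}\label{eq:shrink}
\OPT_C-\OPT_{C'}\le T(C-C')/C.
\end{equation}

\subsection{Expensive prefetches}\label{app:expensive}

Run R-OGB with $C'=\lfloor C-30\sqrt C-82\rfloor$ in place of $C$. It has capacity at most $C$. By Theorem~\ref{thm:policy} and~\eqref{eq:shrink}, its regret is $O(\sqrt{CT}+T/\sqrt C)$, and $P=0$. If $C'<1$, then $C=O(1)$ and the empty cache satisfies the same bound. This proves the upper bound for all $\kappa\ge\kappa_0$, where $\kappa_0\in(0,1]$ is an absolute constant fixed in Appendix~\ref{app:middle}.

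\subsection{Samples of fixed size}

For two laws on sets, let $\dist$ be the minimum of $\E|S\triangle S'|$ over their couplings. A cache whose content has the first law can move to the second law with at most $\dist$ prefetches in expectation.

For a finite set $\mathcal A$ and $\g\in(0,1)^{\mathcal A}$, a \emph{Poisson sample} includes each $i$ independently with probability $g_i$. Let $\mu^k_{\mathcal A}(\g)$ be its law conditioned on having size $k$. We omit $\mathcal A$ when it is the whole ground set, and write $g(\mathcal A)=\sum_{i\in\mathcal A}g_i$. We use four classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The laws $\mu^k(\g)$ increase stochastically with $k$ \cite{efron}. They therefore have nested couplings, and $\dist(\mu^k(\g),\mu^l(\g))=|k-l|$. In particular, conditioning on $i\in S$ and on $i\notin S$ gives laws at distance $2$, and distinct inclusion indicators are negatively correlated.
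\item The size of a Poisson sample has a log-concave law, whose modes differ from its mean by less than $1$ \cite{darroch}.
\item Every vector in $(0,1)^N$ with integer sum $k$ is the vector of inclusion probabilities of some $\mu^k(\g)$ \cite{chen}. Multiplying all odds $g_i/(1-g_i)$ by a constant does not change this law, so we may take $\sum_ig_i=k$.
\item If $\nu$ is a product law on $\{0,1\}^n$, then $\dist(\nu',\nu)\le\sqrt{n\,\mathrm{KL}(\nu'\|\nu)/2}$ for every law $\nu'$ \cite{marton}.
\end{enumerate}

Let $Y$ be the size of the Poisson sample without item $i$. The inclusion probability of $i$ under $\mu^k(\g)$ is
\begin{equation}\label{eq:incl}
\pi_i=\frac{g_ir}{g_ir+1-g_i},\qquad r=\frac{\Pr(Y=k-1)}{\Pr(Y=k)},
\end{equation}
with $\pi_i=1$ if $r=\infty$. By (F2),
\begin{equation}\label{eq:dom}
k\ge\textstyle\sum_jg_j+2\quad\Longrightarrow\quad\pi_i\ge g_i\ \text{ for all }i.
\end{equation}

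\begin{lemma}\label{lem:stable}
$\dist(\mu^k(\g),\mu^{k}(\g'))\le|k-\sum_ig_i|+|k-\sum_ig_i'|+6\|\g-\g'\|_1+26$.
\end{lemma}

\begin{proof}
Add $24$ dummy items of probability $1/2$. Move continuously from $\g$ to $\g'$, one coordinate at a time. Along the way, condition on a size $l$ within $1$ of the total mass, dummies included. Start with the nearest integer, and move $l$ to the total mass whenever the gap reaches $1$. By (F1), these changes of size cost at most $2\|\g-\g'\|_1$.

While $g_i$ moves and $l$ is fixed, the laws conditioned on $i\in S$ and on $i\notin S$ do not change. By (F1), the cost is at most twice the change in $\pi_i$. Consider~\eqref{eq:incl} with $l$ in place of $k$, and note that $|l-\E Y|\le2$. Doubling all odds multiplies $\Pr(Y=j)$ by a factor proportional to $2^j$, and the dummies alone raise the mean by $4$. By (F2), $r\le2$. Halving the odds gives $r\ge1/2$ in the same way. Hence $|d\pi_i/dg_i|\le2$, and these moves cost at most $4\|\g-\g'\|_1$.

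At the start, deleting the dummies leaves a mixture of laws $\mu^j(\g)$ with $|j-\sum_ig_i|\le13$. The same holds for $\g'$ at the end. Apply (F1) at both ends.
\end{proof}

\head{The fractional policy.}
In the rest of this appendix, $D\le C$ is a positive integer. We run the fractional part of OGB with capacity $D$, and let $\f_t$ be its state mixed with the uniform vector $(D/N)\bm1$, the latter with weight $1/T$. Then $\f_t\in(0,1)^N$ has sum $D$, and only the requested coordinate can increase. With the notation of Section~\ref{sec:prob}, on every trace,
\begin{equation}\label{eq:base}
\|\f_{t+1}-\f_t\|_1=2(q_t-\phi_t),\qquad U\le\sqrt{DT},\qquad G\ge\OPT_D-\sqrt{DT}-1.
\end{equation}
The policies below use the conditional law of their own content given the past requests and hits, and given the ends of their phases if they have any. This law does not depend on the client's strategy, since each request is a function of earlier observations.

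\subsection{Very cheap prefetches}

Let $\kappa\le1/C$ and $D=C$. We keep the following invariant: given the past requests and hits, $S_t$ has the law $\mu^C(\g_t)$ with inclusion probabilities $\f_t$, where $\g_t$ has sum $C$ (F3). Then $\E H=\E G$.

By (F1) and~\eqref{eq:dom}, both $\f_t$ and $\g_t$ are coordinatewise at most the inclusion probabilities of $\mu^{\min\{C+2,N\}}(\g_t)$. So $\|\f_t-\g_t\|_1\le4$, and $\|\g_t-\g_{t+1}\|_1\le10$. Conditioning on $h_t$ moves the law by at most $2$. By Lemma~\ref{lem:stable}, the invariant can be restored with at most $2+86$ prefetches in expectation. Thus $\E P\le C+88T$, and~\eqref{eq:base} gives $R+\kappa\,\E P=O(\sqrt{CT}+\kappa T)$.

\subsection{Intermediate prices}\label{app:middle}

\begin{lemma}\label{lem:middle}
There is an absolute constant $K_0\ge1$ with the following property. Let $s\ge4$ be a power of two with $D=C-7s-2\ge1$. Then some policy of capacity $C$ satisfies, against every reactive client,
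\[
\Gamma:=\E[H-G]\ge0,\qquad \E P\le K_0\,(C+T/s+\E U+\Gamma).
\]
\end{lemma}

The lemma completes the proof of Theorem~\ref{thm:minimax}. Indeed, set $\kappa_0=1/K_0$. For $1/C\le\kappa\le\kappa_0$, choose $s$ between $4\sqrt{\kappa C}$ and $8\sqrt{\kappa C}$. By~\eqref{eq:shrink} and~\eqref{eq:base},
\[
R+\kappa\,\E P\le\E[\OPT_C-G]+\kappa K_0(C+T/s+\E U)=O\big(\sqrt{CT}+sT/C+\kappa T/s\big),
\]
which is $O(\sqrt{CT}+T\sqrt{\kappa/C})$. If $D<1$, then $T=O(sT/C)$ and the empty cache suffices.

\begin{proof}[Proof of Lemma~\ref{lem:middle}]
Put $k=D+s+2$ and $n=s^2$. The policy works in phases of at most $n$ requests. The \emph{public history} consists of the requests, the hits, and the times at which phases end, with the reasons. At the start of a phase, let $\g$ be the current fractional state. Given the public history, the content then has law $\mu^k(\g)$.

\head{The policy within a phase.}
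Number the requests of the phase $j=1,2,\dots$. Let $\mathcal B$ be the set of items requested so far in the phase, and $\mathcal A$ its complement. Items in $\mathcal A$ are left untouched. After request $j$, store the requested item if and only if a fresh coin $a_j$ equals $1$. The mean $\tilde q_j$ of this coin is defined by
\[
\frac{\tilde q_j}{1-\tilde q_j}=\frac{1}{1-2/s}\cdot\frac{q_j}{1-q_j},
\qquad\text{so that}\quad 0\le\tilde q_j-q_j\le1/s.
\]
Let $W_j=\sum_{l\le j}(a_l-\tilde q_l)$. The \emph{level} $d(j)$ is the least $d\ge0$ such that $j$ is a multiple of $n/2^d$. At the start of the phase, draw a secret threshold $\vartheta$ uniformly from $[s,2s]$. An \emph{alarm} sounds at step $j$ if
\[
W_j>\vartheta+s\,(1-2^{-d(j)/4}).
\]

Let $\omega$ be the sequence of requests and hits of the phase so far. It determines every $\tilde q_l$, and every coin except the last coin of each item of $\mathcal B$. Let $\nu$ be the product law of these last coins, with their means $\tilde q_l$. Let $F(\bm a)$ be the probability over $\vartheta$ that no alarm has sounded, when the last coins are $\bm a$. For fixed $\omega$, the function $F$ is nonincreasing, and flipping one coin changes it by at most $1/s$. Put $\ell(\omega)=\E_\nu F$.

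Within the phase, let $u=\sum(q_l-\phi_l)$ and $\Delta=\sum(h_l-\phi_l)$. Let $\Delta'$ be the latter sum restricted to the first request for each item. The phase ends after step $j$ if
\[
\text{(a) an alarm sounds},\quad\text{(b) }\ell(\omega)<\tfrac12,\quad\text{(c) }\max\{u,|\Delta|,|\Delta'|\}\ge s,\quad\text{or (d) } j=n.
\]
In that case, within the same update, the policy performs a \emph{reset}. It uses an optimal coupling to move from the conditional law of its content, given the public history, to $\mu^k(\g')$. Here $\g'$ is the new fractional state.

\head{Capacity.}
After a reset there are $k\le C$ items. If the phase continues, the occupancy is
\[
k+\sum_l(a_l-h_l)=k+W_j+\sum_l(\tilde q_l-q_l)+u-\Delta\le k+3s+s+s+s=C.
\]

\head{Hits.}
Let $Q(\omega)$ be the probability of $\omega$ in the experiment in which the phase is never ended. In that experiment, given $\omega$, the content on $\mathcal A$, the last coins and $\vartheta$ are independent. The first two have laws $\mu^{k'}_{\mathcal A}(\g)$ and $\nu$, where $k-k'$ is the number of first requests that hit. In the real phase we also condition on the absence of an alarm. This reweights $\nu$ by $F/\ell(\omega)$ and leaves the law on $\mathcal A$ unchanged.

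Suppose that the phase continues. At the first request for an item $i$, its fractional value is at most $g_i$. Since $\Delta'<s$, we get $k'\ge k-s-g(\mathcal B)=g(\mathcal A)+2$. By~\eqref{eq:dom}, each $i\in\mathcal A$ is cached with probability at least $g_i$, which is at least its current fractional value.

Now take an item of $\mathcal B$, with last coin $a_l$, and let $\ell_b=\E_\nu[F\mid a_l=b]$. Then $\ell_0\ge\ell(\omega)\ge1/2$ and $\ell_1\ge\ell_0-1/s$, so $\ell_1/\ell_0\ge1-2/s$. The conditional odds of $a_l=1$ are $\ell_1/\ell_0$ times the odds of $\tilde q_l$. The item is therefore cached with probability at least $q_l$, which again is at least its current fractional value.

Thus the hit probability $\bar h_t$ given the public history always satisfies $\bar h_t\ge\phi_t$. In particular, $\Gamma=\E\sum_t(\bar h_t-\phi_t)\ge0$.

\head{Number of phases.}
Consider martingale differences with conditional variances at most $1/4$, for a filtration in which the ends of phases are stopping times. By orthogonality, the squares of their sums over the phases have total expectation at most $T/4$.

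Apply this to $a_t-\tilde q_t$. An alarm requires $W_j>s$, so the expected number of alarms is at most $T/(4s^2)$.

Next consider the sequences $\omega$ that satisfy (b) and have no proper prefix satisfying (b), (c) or (d). The probability that the phase ends by (b) without an alarm is
\[
\sum_\omega Q(\omega)\ell(\omega)\le\sum_\omega Q(\omega)(1-\ell(\omega)).
\]
The terms on the right are probabilities of disjoint events, each of which implies that the real phase ends with an alarm. So these endings are at most as frequent as alarms in expectation.

If $|\Delta|\ge s$, then over the phase either $\sum(\bar h_t-\phi_t)\ge s/2$ or $|\sum(h_t-\bar h_t)|\ge s/2$. The expected number of such phases is at most $2\Gamma/s+T/s^2$. The same bound holds for $\Delta'$. At most $U/s$ phases have $u\ge s$, and at most $T/s^2$ have length $n$. Altogether, the expected number of phases is
\begin{equation}\label{eq:phases}
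O\big(1+T/s^2+(\E U+\Gamma)/s\big).
\end{equation}

\head{Cost of a reset.}
We show that, given the public history at the start of a phase, its reset makes $O(s)$ prefetches in expectation. At the end of the phase, the content has conditional law $\mu^{k'}_{\mathcal A}(\g)\otimes\nu'$. Here $\nu'$ is $\nu$ conditioned on the observed alarm event, which is either ``no alarm'' or ``first alarm at step $j$''. Let $\ell^*$ be the probability of that event when the last coins have law $\nu$ and $\vartheta$ is uniform. Then $\mathrm{KL}(\nu'\|\nu)\le\ln(1/\ell^*)$, and this ending has probability $Q(\omega)\ell^*$.

Let $d^*$ be the level of the alarm step, with $d^*=0$ if there is no alarm. The sum of $Q(\omega)$ over the endings without an alarm is at most $1$. For each $j$, so is the sum over the endings with an alarm at step $j$. Hence
\[
\E[4^{-d^*}/\ell^*]\le1+\sum_{j=1}^n4^{-d(j)}\le5/2.
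\]
Suppose that the first alarm is at a step $j$ of level $d\ge1$. The step $j'=j-n/2^d\ge0$ has a lower level and no alarm, so $W_j-W_{j'}>s\,2^{-d/4}(2^{1/4}-1)>s\,2^{-d/4}/6$. The Azuma--Hoeffding inequality and a union bound give
\[
\Pr(d^*=d)\le2^d\exp(-2^{d/2}/18).
\]
So $\E d^*=O(1)$, and Jensen's inequality gives $\E\ln(1/\ell^*)=O(1)$.

We now reach $\mu^k(\g')$ in four moves. At the end of the phase, $|\mathcal B|\le s^2$, and $u$, $|\Delta|$, $|\Delta'|$ are at most $s+1$. By~\eqref{eq:base}, the fractional state has travelled a total $\ell_1$ distance of $2u$.
\begin{enumerate}[leftmargin=*]
\item Replace $\nu'$ by $\nu$. By (F4) and Jensen's inequality, the expected cost is $O(s)$.
\item Replace $\nu$ by the Poisson sample on $\mathcal B$ with probabilities $\g$. The cost is at most $n/s+2u=O(s)$.
\item Move to $\mu^k(\g)$. Both laws are mixtures of products $\mu^{\cdot}_{\mathcal A}(\g)\otimes\mu^{\cdot}_{\mathcal B}(\g)$, so by (F1) it suffices to compare the sizes of the two parts. Under the current law, the size on $\mathcal B$ has mean $g(\mathcal B)$. Under $\mu^k(\g)$, its mean is within $s+2$ of $g(\mathcal B)$, by~\eqref{eq:dom}. Under both laws its variance is at most $s^2/4$, using (F1) for the second. Finally, $|k-k'-g(\mathcal B)|\le|\Delta'|+u$. The cost is therefore $O(s)$.
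\item Move to $\mu^k(\g')$. By Lemma~\ref{lem:stable}, the cost is at most $2(s+2)+12u+26=O(s)$.
\end{enumerate}
The optimal coupling costs no more than these moves together. The initial content costs $k\le C$ prefetches, and $s\le C$. Multiplying~\eqref{eq:phases} by $O(s)$ gives the bound on $\E P$.
\end{proof}

\end{document}
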